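# Optimal Finite-Precision Combining in the Power-Scaled Massive MIMO Uplink: Every Summation Tree, up to Logarithmically Many Bits per Word

Claude

*Autonomous unpublished manuscript*

**Abstract**—Short words make massive multiple-input-multiple-output (MIMO) receivers cheaper, but rounding error analysis only describes particular algorithms. This paper determines what the best algorithm can do. We consider an uplink with a fixed number of users, Gaussian inputs, i.i.d. Rayleigh fading known at the receiver, and transmit power proportional to $1/M$, where $M$ is the number of antennas. The samples of each channel use are combined along a channel-independent tree, in which node $v$ outputs an arbitrary $b_v$-bit function of its inputs. We prove that, for large $M$, the sum rate of every such receiver is matched within $\varepsilon$ by maximal ratio combining (MRC) with antenna selection and scalar rounding. This receiver uses the same tree and $O(\log(b_v+2))+O_\varepsilon(1)$ additional bits at node $v$. Up to that change of word lengths, the optimal rate is given by a packing problem with Kraft-type constraints. We deduce nearly matching necessary and sufficient conditions for a mixed-precision design to attain the full-precision rate. We also obtain exact limiting rates for recursive, pairwise, blocked and panel-based summation, away from their critical word lengths.

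## I. Introduction

A base station (BS) with $M$ antennas and perfect channel knowledge lets its users reduce their power in proportion to $1/M$ while keeping a nonzero rate [2]. This gain comes from adding $M$ weak observations. The additions follow a tree, either inside one processor or across a distributed array [3], [4], and every partial result is held in a finite word.

Fang, Chen, Chen and Yin [1] studied the effect of floating-point arithmetic on massive MIMO rates. They showed that accumulated rounding errors can erase the benefit of a large array, and proposed blocked summation in two precisions as a remedy. Their analysis uses the probabilistic rounding model of [5]. Error estimates for general summation trees appear in [6], [7], and [6] allows any number of precisions. These works evaluate given algorithms. They do not exclude a better number format, joint encoding of several sums, or a nonlinear update rule.

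Converses for arbitrary processing are known in related problems. The authors of [8] treated linear function computation on trees, with bounds that match for long blocks and vanishing distortion. Memory lower bounds for detecting a biased coin were proved in [9], [10], and [11] showed that bounded messages lose information in reconstruction on trees. The closest result is [12], which finds the risk of streaming Gaussian mean estimation up to constant factors. For $M$ samples of fixed dimension and $\beta\log_2M$ bits of memory, it bounds the trace of the retained Fisher information by $(4\beta+o(1))M$.

Two questions raised by [1] remain. What rate can a given summation tree support with given, possibly unequal, word lengths? Can any receiver use those words substantially better than by adding and rounding? We answer both in the power-scaled uplink described in the abstract. The contributions are the following.

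- **Optimal rate of every architecture.** Antenna selection with scalar accumulators is asymptotically optimal, up to a number of extra bits logarithmic in each word length. The rate is determined by a packing problem that involves only the tree, the word lengths and the number of users. No model of rounding errors is assumed.
- **Condition for full-precision performance.** For growing word lengths, the familiar requirement that accumulated rounding variance be negligible is necessary for all receivers, up to polynomial factors in the word lengths.
- **Exact limiting rates.** For the standard summation orders, the optimal rate is a staircase function of the normalized word length. For recursive summation with noninteger $2\beta$, the counterpart of the factor $4\beta$ above is exactly $\min(\lfloor2\beta\rfloor,2K)$, where $K$ is the number of users. On irregular trees it can be optimal to switch off half of the array.

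The converse rests on an occupation estimate for martingales. Its proof adapts Krylov's convex-function method [13]; see [14] for a lattice version and [15] for a related one-dimensional bound. We also use the additivity of conditional-mean errors [8], the comparison of finite messages with smooth sums [11], and the reuse of workspace across coordinates [12].

*Organization:* Sec. II defines the model. Sec. III states the main theorem and reduces it to lemmas. Sec. IV treats specific architectures, and Sec. V concludes. The longer proofs are in the appendices.

*Notation:* Logarithms have base 2, and $[M]=\{1,\dots,M\}$. We write $|\cdot|$ for cardinality or Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_F$ for the Frobenius norm.

## II. System Model

### A. System Description

The BS receives
$$\mathbf z=\sqrt\rho\,\mathbf H\mathbf x+\mathbf n,\qquad \rho=\rho_0/M,$$
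where $\mathbf H\in\mathbb C^{M\times K}$, $\mathbf x$ and $\mathbf n$ have independent $\mathcal{CN}(0,1)$ entries. The numbers $K$ and $\rho_0>0$ are fixed, and the BS knows $\mathbf H$.

Put $d=2K$. After separating real and imaginary parts and rescaling, antenna $i$ observes
$$\mathbf y_i=H_i\theta+\mathbf n_i,\qquad \theta\sim\mathcal N(0,\rho I_d),\quad \mathbf n_i\sim\mathcal N(0,I_2).$$
The matrices $G_i=H_i^TH_i$ are i.i.d., with mean $I_d$ and finite moments of all orders. Define
$$\Phi(V)=K\log(1+\rho_0V/d).$$
With unlimited precision, the sum rate tends to $\Phi(d)$.

### B. Finite-Precision Receivers

**Definition 1** (*Architecture*). An architecture is a family of nonempty subsets of $[M]$, called nodes, with word lengths $b=(b_v)$, $b_v\ge0$. The family contains $[M]$, and any two nodes are nested or disjoint. The inputs of $v$ are the words of the maximal nodes strictly inside $v$, and the samples of the remaining antennas of $v$. The architecture does not depend on $\mathbf H$.

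**Definition 2** (*Optimal sum rate*). In a receiver, node $v$ outputs a word $w_v$ from an alphabet of size at most $2^{b_v}$. The word is any measurable function of $\mathbf H$ and the inputs of $v$. With $w=w_{[M]}$, let
$$R(b)=\sup I(\mathbf x;w\mid\mathbf H),$$
where the supremum is over all receivers.

The length $b_v$ counts everything stored for all users, including exponents and correction terms. A node with many inputs models an exact summation stage. Randomized rounding is covered, since one may reveal the random seed to the decoder and condition on it.

### C. Scalar Plans

A *trace* of $A\subseteq[M]$ is a nonempty set $v\cap A$, where $v$ is a node. The traces index the distinct partial sums that arise when only the antennas of $A$ are added.

**Definition 3** (*Plan*). A plan for $b$ consists of sets $A_1,\dots,A_d\subseteq[M]$ and precisions $p_n(\tau)\ge0$, one for each trace $\tau$ of $A_n$. With $p_n(\emptyset)=0$, they must satisfy
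$$\sum_{n=1}^d p_n(v\cap A_n)\le b_v\quad\text{for every node }v,\tag{1}$$
$$\sum_{\tau}|\tau|\,4^{-p_n(\tau)}\le M\quad\text{for every }n.\tag{2}$$
Let $V(b)\in[0,d]$ be the maximum of $M^{-1}\sum_n|A_n|$ over all plans.

A plan describes $d$ real accumulators, the $n$th of which uses the antennas in $A_n$. Condition (1) says that they fit into each word. Condition (2) says that their rounding variance is at most of the order of the thermal noise.

## III. Optimal Sum Rate with Finite-Precision Arithmetic

**Theorem 1** (*Rate of every architecture*). In the model of Sec. II there is a constant $C_K$, depending only on $K$, with the following property. For every $\varepsilon>0$ there are $c_0$ and $M_0$, depending only on $K,\rho_0,\varepsilon$, such that every architecture with $M\ge M_0$ satisfies
$$R(b+c_0)\ge\Phi(V(b))-\varepsilon,\tag{3}$$
$$R(b)\le\Phi(V(b^+))+\varepsilon,\tag{4}$$
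where
$$b_v^+=b_v+C_K\log(b_v+2)+c_0.$$
The rate in (3) is attained by MRC with antenna selection and deterministic scalar quantizers.

Applying (3) to $b^+$ shows that a scalar receiver with word lengths $b^++c_0$ comes within $2\varepsilon$ of every receiver with word lengths $b$.

The lower bound (3) is proved in Appendix A. For (4), we extract a plan from an arbitrary receiver.

### A. Reduction to Fisher Information

Fix a receiver, $\mathbf H$ and $\theta$. For a set $U$ of antennas, let
$$Z_U=\sum_{i\in U}H_i^T\mathbf n_i,\qquad G_U=\sum_{i\in U}G_i.$$
The *data* of $U$ are the words of the maximal nodes contained in $U$, and the samples of the other antennas of $U$. The final word depends on the noise in $U$ only through these data. Put
$$S_U=\mathbb E[Z_U\mid\text{data of }U].$$
This is a sum of independent centered vectors, one for each item of data. The vector $S_{[M]}$ is the score of $w$ with respect to $\theta$ [16]. Hence $J=\mathbb E|S_{[M]}|^2$ is the trace of its Fisher information.

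**Lemma 1** (*Efroimovich's inequality* [17]). If $\bar J$ is the average of $J$ over $\mathbf H$ and $\theta$, then $I(\mathbf x;w\mid\mathbf H)\le\Phi(\bar J/M)$.

*Proof:* A smooth density on $\mathbb R^d$ whose Fisher information has trace $F$ has entropy at least $\frac d2\log(2\pi ed/F)$ [18]. For the posterior of $\theta/\sqrt\rho$ given $(w,\mathbf H)$, the average of $F$ is $d+\rho\bar J$. Jensen's inequality gives the claim. ∎

### B. Ranks Retained by a Receiver

Fix a small $\varepsilon>0$. Order the antennas so that each node is an interval in which a largest input comes first. Then:

**(O)** Two intersecting nodes whose sizes differ by a factor less than 2 have the same first antenna.

Choose $m$ with $\mathbb E\big|\|G_{[m]}\|/m-1\big|\le\varepsilon$, and choose $M'=m2^L\in[2M,4M)$. Place the array in a row of $M'$ positions, at an offset uniform on $\{0,\dots,M'/2-1\}$. Fill the other positions with independent dummy antennas of the same law, which belong to no node. The offset and all channels are held fixed unless we say that we average over them.

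From now on, an *interval of level $k$* is one of the $2^k$ equal parts of the row, for $0\le k\le L$. Its length is $N_k=M'2^{-k}$. The left neighbor of $I$ at the same level is $I^-$.

A node with $|v|\ge2m$ has *level $j$* if $2N_j\le|v|<4N_j$. If such a node ends in the level-$j$ interval $I$, then it contains $I^-$.

Let $\mathcal F_t$ be generated by the noise up to position $t$, and let $q_t=\mathbb E[S_{[M]}\mid\mathcal F_t]$. For $I=(s,s']$, write $\mathcal F_I=\mathcal F_s$, $q_I=q_s$ and $\Delta_I=q_{s'}-q_s$. Define
$$X_I=\frac{\mathbb E[\Delta_IZ_I^T\mid\mathcal F_I]}{|I|},\qquad
e_I=\frac{\mathbb E[|\Delta_I|^2\mid\mathcal F_I]+\sum_{i\in I}(\operatorname{tr}G_i)^2}{|I|}.$$

We assign orthogonal projections $P_I$ from the top down. Let $P$ be the projection of the parent of $I$, or the identity at level 0. Then $P_I$ projects onto the span of the left singular vectors of $PX_I$ with singular values at least $\varepsilon$. Thus $P_I\preceq P$ and $\|(P-P_I)X_I\|\le\varepsilon$. Moreover, $X_I$ has at least $\operatorname{rank}P_I$ singular values of size at least $\varepsilon$.

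For $h\ge1$ let $T_h=T_0(h+1)^{d+4}$, where $T_0\ge2$ is chosen later.

- An interval $I$ is *hot* if $e_I>1/\varepsilon$.
- An interval $I_k$, with ancestors $I_0,\dots,I_{k-1}$, is *overloaded* if some node $v$ of level $j<k$ ends in $I_k$ and
$$\sum_{l=j+1}^{k}\operatorname{rank}P_{I_l}>2b_v+6(d+1)^2\log T_{k-j}.\tag{5}$$

An interval is *stopped* if it or an ancestor is hot or overloaded. Set $r(I)=0$ for stopped intervals and $r(I)=\operatorname{rank}P_I$ otherwise. Then $r(I)$ is $\mathcal F_I$-measurable and does not increase from parent to child.

Finally, choose $I_L$ uniformly among the finest intervals, and let $I_0\supset\dots\supset I_L$ be its chain of ancestors. Let $\mathcal G_k$ be generated by $I_k$ and the noise before $I_k$. By orthogonality of increments, $X_{I_k}$ and $e_{I_k}$ are martingales in $k$ for this filtration.

**Lemma 2** (*Ranks bound the information*).
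$$\frac J{M'}\le\mathbb E\,r(I_L)+d\,\mathbb P(I_L\text{ stopped})+d\,\mathbb E\big|\|G_{I_L}\|/m-1\big|+2d\varepsilon.$$

*Proof:* Write $X=X_{I_L}$, $P=P_{I_L}$ and $a=\|G_{I_L}\|/m$. We have $J=2\mathbb E[S_{[M]}\cdot Z_{[M]}]-\mathbb E|S_{[M]}|^2$. Splitting into increments and using Bessel's inequality gives
$$J/M'\le\mathbb E\big[2\operatorname{tr}X-\|X\|_F^2/a\big].$$
Now $2\operatorname{tr}(PX)-\|PX\|_F^2/a\le a\operatorname{rank}P$. With $P_{I_{-1}}$ denoting the identity, the martingale property gives
$$\mathbb E\operatorname{tr}(X-PX)=\sum_{k=0}^L\mathbb E\operatorname{tr}\big((P_{I_{k-1}}-P_{I_k})X_{I_k}\big)\le d\varepsilon,$$
because the ranks of these differences sum to at most $d$. Finally, $\operatorname{rank}P\le d$, and $\operatorname{rank}P=r(I_L)$ unless $I_L$ is stopped. ∎

### C. From Ranks to a Plan

**Lemma 3** (*Ranks define a plan*). There are $C_K$, and $c_0$ depending only on $d,m,T_0$, such that for every noise realization
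$$m\sum_{I\text{ of level }L}r(I)\le MV(b^+)+2dm.$$

*Proof:* See Appendix B. ∎

**Lemma 4** (*Overload is rare*). Averaged over the channels and the offset, the probability that the chain contains a stopped interval, the first of which is not hot, is at most $C/T_0$. Here $C$ depends only on $d$ and $\varepsilon$.

*Proof:* See Appendices C–E. ∎

Lemma 4 is the only step that uses the finiteness of the words. Its bound does not depend on the number of levels, which is why the theorem also covers very short words.

*Proof of (4):* By Doob's inequality, the chain contains a hot interval with probability at most $\varepsilon e_{I_0}$. The channel average of $e_{I_0}$ is at most $d+\mathbb E(\operatorname{tr}G_1)^2$. Choose $T_0\ge C/\varepsilon$. Lemmas 2–4 give
$$\bar J/M\le V(b^+)+O_d(\varepsilon)+2dm/M.$$
Apply Lemma 1, take $M$ large, and rescale $\varepsilon$. ∎

## IV. Uniform-Precision and Mixed-Precision Architectures

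In this section $M\to\infty$. For a trace $\tau$ of a set $A$, let $b_\tau$ be the smallest word length of a node $v$ with $v\cap A=\tau$. If $A$ is the intersection of $n$ sets of a plan for $b$, then
$$\sum_{\tau\text{ trace of }A}|\tau|\,4^{-b_\tau/n}\le nM.\tag{6}$$
Indeed, at a node attaining $b_\tau$, one of the $n$ accumulators has at most $b_\tau/n$ bits. Its trace contains and determines $\tau$, so (6) follows from (2).

### A. Full-Precision Performance

**Corollary 1** (*Kraft-type condition*). Suppose $\min_vb_v\to\infty$. Then $R(b)\to\Phi(d)$ if there are sets $A$ of size $M-o(M)$ whose traces satisfy
$$\sum_\tau|\tau|\,2^{-b_\tau/K}=o(M).\tag{7}$$
Conversely, if $R(b)\to\Phi(d)$, then there are sets of size $M-o(M)$ with $\sum_\tau|\tau|\,b_\tau^{-C}2^{-b_\tau/K}=o(M)$, where $C$ depends only on $K$.

*Proof:* Under (7), the choice $A_n=A$ and $p_n(\tau)=(b_\tau-c_0)/d$ is eventually a plan for $b-c_0$, for each fixed $c_0$. Apply (3). Conversely, (4) gives $V(b')\to d$ for $b'_v=b_v+(C_K+2)\log b_v$. Apply (6) to $b'$ with $n=d$, and take $C>(C_K+2)/K$. ∎

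**Remark 1** (*Rounding variance is the right criterion*). With $b/(2K)$ bits per real number, $2^{-b/K}$ is the squared resolution. Thus (7) is the condition suggested by probabilistic rounding analysis for centered data. Corollary 1 shows that no format or algorithm escapes it by more than $O(\log b)$ bits.

### B. Standard Summation Orders

**Corollary 2** (*Uniform precision*). Let $\beta>0$ with $2\beta$ not an integer, and let $r=\min(\lfloor2\beta\rfloor,d)$.

(a) For recursive summation, whose nodes are $[2],[3],\dots,[M]$, a common word length $(\beta+o(1))\log M$ gives $R\to\Phi(r)$.

(b) For pairwise summation on a balanced binary tree, a common word length $(\beta+o(1))\log\log M$ gives $R\to\Phi(r)$. With this word length, every architecture with at most two inputs per node has $\limsup R\le\Phi(r)$.

*Proof:* The changes of word length in Theorem 1 do not affect $\beta$, so it suffices to evaluate $V$. Take $r$ sets equal to $[M]$ and the others empty. Precision $\frac12\log M$ satisfies (2) in case (a), and precision $\frac12\log\lceil\log M\rceil$ does so in case (b).

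Conversely, suppose $V\ge r+\eta$ for a fixed $\eta>0$. Then some $r+1$ sets of a plan have an intersection $A$ of size $\Omega(M)$. The traces of $A$ have total size $\Omega(M^2)$ in case (a). In case (b) they form a binary tree, so their total size is at least $|A|\log|A|$. Since $r+1>2\beta$, both estimates contradict (6). ∎

In particular, with two-input operations and any fixed word length, the rate tends to zero for every summation order and every receiver.

### C. Mixed Precision and Irregular Trees

The architecture of [1] sums blocks of $M_1$ antennas recursively with one word length $b_l$. It then sums the $M_2=M/M_1$ block results recursively with another word length $b_h$.

**Corollary 3** (*Blocked summation*). Let $M_1,M_2\to\infty$, $b_l=(\beta_l+o(1))\log M_1$ and $b_h=(\beta_h+o(1))\log M_2$. If $2\beta_l$ and $2\beta_h$ are positive nonintegers, then
$$R\to\Phi\big(\min(\lfloor2\beta_l\rfloor,\lfloor2\beta_h\rfloor,d)\big).$$

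*Proof:* For a set equal to $[M]$, the precisions $\frac12\log M_1+1$ and $\frac12\log M_2+1$ in the two stages satisfy (2). For a set of size $\Omega(M)$, the traces from the two stages have total sizes $\Omega(MM_1)$ and $\Omega(MM_2)$. Apply (6) as before. ∎

The packing problem need not have a solution that treats all antennas alike. Consider a chain of $M^{\delta+o(1)}$ equal rounds, where $0<\delta<1$. Each round first adds a whole panel of antennas at one node, and then adds single antennas one at a time. The panels contain a fraction $f\in(0,1)$ of the array.

**Corollary 4** (*Panels and single antennas*). Let all words have length $(\beta+o(1))\log M$, with $\beta>0$. Let $r,s$ range over nonnegative integers with $r+s\le d$, and suppose that $2\beta$ is not of the form $r+\delta s$. Then
$$R\to\Phi\big(\max\{r+fs:\ r+\delta s<2\beta\}\big).$$

*Proof:* For the lower bound, use $r$ accumulators on all antennas with $\frac12\log M$ bits each. Use $s$ accumulators on the panels with $(\frac\delta2+o(1))\log M$ bits each.

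For the upper bound, fix a small $\eta>0$. Disregard each accumulator until the end of the round in which its trace reaches size $\eta M$. This changes $V$ by $O(\eta)+o(1)$. By (2), at most $4^p/\eta$ of its later traces have precision at most $p$.

Hence the following holds at the nodes of all but $o(M)$ single antennas. Each of the $r$ accumulators using that antenna has at least $(\frac12-\eta)\log M$ bits. Each of the $s$ others using the panel of that round has at least $(\frac\delta2-\eta)\log M$ bits, because its current trace was created in that round. For small $\eta$, (1) forces $r+\delta s<2\beta$. Averaging $(1-f)r+f(r+s)$ over the single antennas bounds $V$. ∎

**Remark 2** (*Switching antennas off can be optimal*). Take $K=2$, $f=1/2$, $\delta=1/4$ and $\beta=0.55$. Plans that use a positive fraction of the single antennas at the expense of panel accumulators do worse than the choice $r=0$, $s=4$. That choice ignores half of the array and attains the optimal limit $\Phi(2)$.

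## V. Conclusions

For the power-scaled uplink with finitely many users, we have characterized the optimal sum rate of every summation tree and word-length assignment, up to logarithmically many bits per word. Antenna selection and scalar rounding suffice to attain it.

The result is asymptotic, and its constants are not optimized. It does not give the limiting rate at the critical word lengths. It also does not cover fixed transmit power, growing $K$, non-Gaussian inputs, channel-dependent trees, repeated reading of samples, or words that span several channel uses.

## Appendix A: Proof of the Lower Bound (3)

It suffices to treat any sequence with $M\to\infty$, $c_0\to\infty$ and $V(b)/d\to\alpha$. Fix optimal plans. Choose integers $\kappa\to\infty$ with $\kappa=o(M)$ and $d(\kappa^2+\kappa+1)\le c_0$.

*Clusters.* Process the tree from the bottom up, with every antenna initially open. If a node contains fewer than $M/\kappa$ open antennas, they stay open. Otherwise, group its inputs so that each group has between $M/\kappa$ and $3M/\kappa$ open antennas, and close these antennas as one cluster per group. This is possible because each input has fewer than $M/\kappa$ open antennas. There are at most $\kappa$ clusters. Fewer than $M/\kappa$ antennas remain open at the root, and they are ignored.

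Give each cluster a cyclic shift of $\{1,\dots,d\}$. Within that cluster, accumulator $n$ adds one coordinate of $H_i^T\mathbf y_i$ over $i\in A_n$, namely the shifted coordinate $n$. Let $U_k$ be the set of antennas contributing to coordinate $k$. For independent uniform shifts, $|U_k|/M$ has mean $V(b)/d+O(1/\kappa)$ and variance $O(1/\kappa)$. We can therefore fix the shifts, independently of $\mathbf H$, so that $|U_k|/M\to\alpha$ for all $k$.

Let $\mathbf t$ have coordinates $M^{-1/2}\sum_{i\in U_k}(H_i^T\mathbf y_i)_k$, and let $\tilde{\mathbf x}=\theta/\sqrt\rho$. By the law of large numbers, $(\tilde{\mathbf x},\mathbf t)$ converges in law to
$$\big(\tilde{\mathbf x},\ \alpha\sqrt{\rho_0}\,\tilde{\mathbf x}+\sqrt\alpha\,\mathbf n'\big),$$
where $\mathbf n'$ is an independent standard Gaussian vector. The mutual information of this pair is $\Phi(\alpha d)$.

*Word lengths.* An open accumulator is quantized only at the smallest node with its current trace $\tau$, using $\lceil p_n(\tau)\rceil+\kappa$ bits. Other nodes with that trace forward it. When a cluster closes, each of its $d$ sums is quantized to $\kappa$ bits and is then forwarded to the root. By (1), node $v$ needs at most $b_v+c_0$ bits.

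*Quantizers.* We design these for $\theta=0$, given $\mathbf H$. Suppose the exact partial sum is $\mathcal N(0,\sigma^2)$, and let $Q$ be the sum of the values represented by its inputs. A $p$-bit quantizer records which of $2^p$ equal parts of $(-\pi/2,\pi/2)$ contains $\arctan(Q/\sigma)$. It represents the conditional mean of $Q$ given this index.

By induction, $Q$ is a conditional mean of the exact sum. Hence mean squared errors add along the tree, and $\mathbb EQ^2\le\sigma^2$, $\mathbb EQ^4\le3\sigma^4$. The cell endpoint nearer to zero is within $\pi2^{-p}\sigma(1+Q^2/\sigma^2)$ of $Q$. The added mean squared error is therefore at most $6\pi^2\sigma^24^{-p}$.

The channel average of $\sigma^2$ is the number of summands. By (2), the decoded vector $\hat{\mathbf t}$ satisfies $\mathbb E|\hat{\mathbf t}-\mathbf t|^2=O(4^{-\kappa})$ when $\theta=0$.

The likelihood ratio of $\theta$ against $0$ has second moment $\exp(\theta^TG_{[M]}\theta)$, which is bounded in probability. By Cauchy–Schwarz, $\hat{\mathbf t}-\mathbf t\to0$ in probability under the true law as well. Lower semicontinuity of mutual information gives $\liminf I(\mathbf x;w\mid\mathbf H)\ge\Phi(\alpha d)$. ∎

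## Appendix B: Proof of Lemma 3

Let $A_n$ consist of the actual antennas in finest intervals with $r\ge n$. Intervals of dummy antennas have rank zero, and at most two finest intervals are partly dummy. It thus suffices to complete $A_1,\dots,A_d$ to a plan for $b^+$.

Let $v$ have level $j$ and last antenna $t$. Let $y_n$ count the intervals of level greater than $j$ that contain $t$ and have $r\ge n$. For $|v|<2m$, put $y_n=0$. If $h=y_1\ge1$, the interval of level $j+h$ containing $t$ is not overloaded, so
$$h\le\sum_ny_n\le2b_v+6(d+1)^2\log T_h.$$
This implies $\sum_ny_n\le2b_v+O_d(\log(b_v+2))+O_{d,T_0}(1)$.

Offer accumulator $n$ the precision
$$y_n/2+\log(y_n+2)+c_1\qquad\text{at }v,$$
where $4^{c_1}=6m+40$. Give each trace the smallest offer among the nodes producing it. Then (1) holds for $b^+$.

To check (2), fix $n$, write $y=y_n$, and represent each trace by a node making the smallest offer. We omit the common factor $4^{-c_1}$. Nodes with $|v|<2m$ contribute at most $2mM$, since each antenna lies in fewer than $2m$ of them. A node of level $j$ contributes at most $4N_j2^{-y}(y+2)^{-2}$. There are two cases.

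1. The finest interval containing $t$ has $r\ge n$. Then $N_j2^{-y}=m$, and by (O) the pair $(t,y)$ determines the node. These nodes contribute at most $4mM$.

2. The point $t$ lies in a maximal interval $D$ with $r(D)<n$. Since the trace is nonempty, $v$ contains the antenna just before $D$. By (O), the pair $(D,j)$ determines the trace. If $N_j>|D|$, then $N_j2^{-y}=2|D|$, and these levels contribute at most $8|D|$ in total. If $N_j\le|D|$, then $y=0$, and these levels contribute at most $2|D|$. The intervals $D$ are disjoint, so the total is at most $10M'\le40M$.

The three contributions sum to at most $4^{c_1}M$, which proves (2). ∎

## Appendix C: An Occupation Estimate

The *width* of a random vector $Y$ is $\min_{|e|=1}\mathbb E|e\cdot(Y-\mathbb EY)|$. The next lemma says that a martingale rarely takes a wide step from a small set.

**Lemma 5.** Let $q_0,\dots,q_k$ be a square-integrable martingale in $\mathbb R^n$, with filtration $(\mathcal F_i)$ and increments $\Delta_i$. Let $\mathcal J\subseteq\{1,\dots,k\}$ and $\omega,\gamma>0$.

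- For $i\in\mathcal J$, let $\mathcal C_i$ be a Borel set covered by at most $\nu$ sets of diameter at most $\omega/2$. Let $E_i$ be the event that $q_{i-1}\in\mathcal C_i$ and that $\Delta_i$ has width at least $\omega$ given $\mathcal F_{i-1}$. Put $W_i=0$.
- For $i\notin\mathcal J$, let $W_i$ be centered, square-integrable, $\mathcal F_i$-measurable and independent of $\mathcal F_{i-1}$.

Then, for any random vector $\xi$ with density at most $\Lambda$,
$$\gamma\sum_{i\in\mathcal J}\mathbb P(E_i)\le\mathbb E|q_0-\xi|^2+\sum_{i=1}^k\mathbb E|\Delta_i-W_i|^2+\Lambda|\mathcal J|\,\nu\gamma\Big(\frac{8\gamma}\omega\Big)^n.$$

*Proof:* We define convex functions $\psi_i(a)\ge|a|^2$ backwards, starting from $\psi_k(a)=|a|^2$. Let
$$u_i(x)=\sup_a\,[2a\cdot x-\psi_i(a)].$$
For $i\notin\mathcal J$, set $\psi_{i-1}(a)=\mathbb E\psi_i(a+W_i)-\mathbb E|W_i|^2$. For $i\in\mathcal J$, set
$$\psi_{i-1}(a)=\max\Big\{\psi_i(a),\ \gamma+\sup_Y\mathbb E[2a\cdot Y-u_i(Y)]\Big\},$$
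where $Y$ ranges over square-integrable vectors with mean in $\mathcal C_i$ and width at least $\omega$. In this case $\psi_i\le\psi_{i-1}\le\psi_i+\gamma$.

We claim that, with $E_i=\emptyset$ for $i\notin\mathcal J$,
$$\mathbb E[u_{i-1}(q_{i-1})-|q_{i-1}|^2]\le\mathbb E[u_i(q_i)-|q_i|^2]+\mathbb E|\Delta_i-W_i|^2-\gamma\mathbb P(E_i).\tag{8}$$
For $i\notin\mathcal J$, take conditional expectations in $u_i(q_i)\ge2(a+W_i)\cdot q_i-\psi_i(a+W_i)$ and maximize over $a$. For $i\in\mathcal J$, on $E_i$ use the conditional law of $q_i$ as the law of $Y$. Off $E_i$, use $u_{i-1}\le u_i$ and Jensen's inequality. In both cases, (8) then follows from $\mathbb E|q_i|^2=\mathbb E|q_{i-1}|^2+\mathbb E|\Delta_i|^2$.

Next we bound $\int(\psi_0(a)-|a|^2)\,da$. A step outside $\mathcal J$ convolves the integrand with a probability law and preserves its integral. Let $i\in\mathcal J$. If $\psi_{i-1}(a)>\psi_i(a)$, some admissible $Y$ satisfies
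$$\mathbb E[u_i(Y)-2a\cdot Y+\psi_i(a)]<\gamma.\tag{9}$$
Take two such pairs $(a,Y)$ and $(a',Y')$ whose means lie in the same covering set. Put $s=|a-a'|$ and
$$\ell(y)=2(a'-a)\cdot y-\psi_i(a')+\psi_i(a).$$
The integrand in (9) is at least $\max(\ell,0)$ for the first pair and at least $\max(-\ell,0)$ for the second. Also $\mathbb E|\ell(Y)|\ge\frac12\mathbb E|\ell(Y)-\ell(\mathbb EY)|\ge\omega s$, and likewise for $Y'$. Therefore
$$\ell(\mathbb EY)+\omega s<2\gamma,\qquad-\ell(\mathbb EY')+\omega s<2\gamma.$$
Since $|\ell(\mathbb EY)-\ell(\mathbb EY')|\le\omega s$, adding these inequalities gives $s<4\gamma/\omega$. The step thus increases the integral by at most $\nu\gamma(8\gamma/\omega)^n$.

Finally, $u_k(x)=|x|^2$ and
$$u_0(q_0)-|q_0|^2\ge-|q_0-\xi|^2-(\psi_0(\xi)-|\xi|^2).$$
Sum (8) over $i$ and use the density bound for $\xi$. ∎

## Appendix D: Two Spreading Lemmas

In Appendices D and E, the positive constants $c,C$ depend only on $d$ and $\varepsilon$.

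For each $1\le n\le d$, fix a finite family of $n\times d$ matrices $\Pi$ with orthonormal rows, with the following property. For any two $n$-dimensional subspaces, some member satisfies $|\Pi z|\ge c|z|$ on both. A generic $\Pi$ is injective on a given pair of subspaces, so such a family exists by compactness.

Call $I$ *$n$-good* if it is not hot and $X_I$ has $n$ singular values of size at least $\varepsilon$. This has two consequences.

**(G1)** For some $\Pi$ in the family, $\Pi\Delta_I$ has width at least $c\sqrt{|I|}$ given $\mathcal F_I$.

To see this, choose $\Pi$ for the leading left singular subspace of $X_I$. For each unit vector $e$ there is a unit vector $e'$ such that $\zeta=e\cdot\Pi\Delta_I$ and $\zeta'=e'\cdot Z_I$ satisfy $\mathbb E\zeta\zeta'\ge c|I|$, conditionally on $\mathcal F_I$. Now use Hölder's inequality,
$$\mathbb E|\zeta\zeta'|\le(\mathbb E|\zeta|)^{1/2}(\mathbb E\zeta^2)^{1/4}(\mathbb E\zeta'^4)^{1/4}.$$

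**(G2)** We have $\sum_{i\in I}(\operatorname{tr}G_i)^2\le|I|/\varepsilon$. If $I$ is divided into the intervals $B$ of any one level, the covariance of $\sum_BS_B$ has $n$ eigenvalues of size at least $\varepsilon^3|I|$.

Indeed, given $\mathcal F_I$, the increment $\Delta_I$ is a function of the data of these intervals. So $Z_I$ can be replaced by $\sum_BS_B$ in the definition of $X_I$. Apply Cauchy–Schwarz on the leading right singular subspace. The conclusions of (G2) do not depend on the noise.

Fix $T\ge2$, $n$ and two interval lengths $N\ge\mu$. Tile $\mathbb R^d$ with cubes of side $\sqrt\mu$. Given a σ-field, call a random vector *heavy* if it falls in a cube whose conditional probability exceeds
$$T^{2d+2}(\mu/N)^{n/2}.\tag{10}$$
For $\omega=c\sqrt\mu$, the image of all such cubes under $\Pi$ is covered by $\nu\le CT^{-2d-2}(N/\mu)^{n/2}$ sets of diameter $\omega/2$.

**Lemma 6.** Let $I$ have length $N$, and let $B$ range over its subintervals of length $\mu$. Define heaviness given $\mathcal F_I$. If $I$ is not hot, then
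$$\frac\mu N\sum_B\mathbb P(B\text{ is }n\text{-good and }q_B\text{ is heavy}\mid\mathcal F_I)\le\frac C{T^2}.$$

*Proof:* For each $\Pi$, apply Lemma 5 conditionally to $\Pi q$, with all steps in $\mathcal J$ and $\gamma=T^2\mu$. Take $\xi$ uniform on the ball of radius $\sqrt N$ about $\Pi q_I$. Each term on the right side is at most $CN$. Sum over $\Pi$ and use (G1). ∎

The error in Lemma 6 cannot be summed over all levels. The next lemma has an error that can.

Let $I$ have level $j$ and length $N$, and suppose some node of level $j$ ends in $I$. Let $v$ be the largest such node. With $B$ ranging over the intervals of length $\mu\le N$, define
$$g_t=\mathbb E\Big[S_v+\sum_{B\subseteq I}S_{B\setminus v}\,\Big|\,\mathcal F_t\Big],\qquad
Y_I=S_v-\sum_BS_{B\cap v},$$
and put $\Gamma_I=\mathbb E[|Y_I|^2\mid\mathcal F_{I^-}]$. Write $g_B$ for the value of $g$ at the start of $B$.

By (O), every node $v'$ of level $j$ ending in $I$ is an initial part of $v$. If $v'$ ends at $t$, then $g_t$ is a function of $w_{v'}$.

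**Lemma 7.** Let $\varphi(B)\in[0,1/T]$ be nonrandom weights, supported on intervals $B\subseteq I$ that are $n$-good with positive probability. Call $B$ *bad* if $g_B$ is heavy given $\mathcal F_{I^-}$, or if $\max_{t\in B}|g_t-g_B|>T\sqrt\mu$. If $I^-$ is $n$-good, then
$$\sum_B\mu\varphi(B)\,\mathbb P(B\text{ bad}\mid\mathcal F_{I^-})\le\frac CT\Big(\sum_B\mu\varphi(B)+\Gamma_I\Big).\tag{11}$$
Moreover, fix $h\ge1$ and a ratio $N/\mu\le2^h$, and sum over the intervals $I$ of all levels. On average over channels and offset,
$$\sum_I\mathbb E\,\Gamma_I\le ChM.\tag{12}$$

*Proof:* Condition on $\mathcal F_{I^-}$. Since $|v|>\mu$, we have $S_B=S_{B\cap v}+S_{B\setminus v}$. So for $B\subseteq I^-\cup I$, the increment of $g$ over $B$ is $S_B$ plus the increment of $\mathbb E[Y_I\mid\mathcal F_t]$. Let $\Gamma_B$ be the second moment of the latter increment. Then $\sum_B\Gamma_B\le\Gamma_I$.

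By (G2), for each weighted $B$ we can choose $\Pi$ such that
$$\operatorname{Cov}(\Pi S_B)\succeq c\mu I_n,\qquad\operatorname{Cov}(\Sigma)\succeq cNI_n,\quad\text{where }\Sigma=\Pi\sum_{B'\subseteq I^-}S_{B'}.$$
The family is finite, so it suffices to treat the weighted intervals assigned to one $\Pi$.

We have $\mathbb E|S_B|^4\le3(\operatorname{tr}G_B)^2\le C\mu^2$, so $\Pi S_B$ has width at least $2\omega$ for some $\omega=c\sqrt\mu$. By Markov's inequality, the increment of $\Pi g$ over $B$ has width at least $\omega$ given $\mathcal F_B$, except with probability $C\Gamma_B/\mu$. By the maximal inequality, the displacement in $B$ exceeds $T\sqrt\mu$ with probability at most $C(1+\Gamma_B/\mu)/T^2$. Since $\varphi\le1/T$, both exceptions satisfy (11).

It remains to bound the probability that $g_B$ is heavy and the step is wide. Symmetrization and $\cos x\le1-x^2/2+x^4/24$ give
$$|\mathbb Ee^{\mathrm ia\cdot\Sigma}|^2\le\exp\Big(-cN|a|^2+2|a|^4\sum_{B'\subseteq I^-}(\operatorname{tr}G_{B'})^2\Big).$$
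The last sum is at most $\mu N/\varepsilon$. So the bound is at most $e^{-cN|a|^2/2}$ on a ball of radius $c'/\sqrt\mu$. Let $U$ be an independent centered vector with $\mathbb E|U|^2\le C\mu$ and characteristic function supported in this ball. By Fourier inversion,
$$\xi=\Pi g_{I^-}+\Sigma+U$$
has density at most $CN^{-n/2}$.

Apply Lemma 5 to $\Pi g$ on $I$, with this $\xi$ and $\gamma=T\mu$. Let $\mathcal J$ be any nonempty set of the intervals under consideration, and take $W_B=\Pi S_B$ outside $\mathcal J$. We obtain
$$T\mu\sum_{B\in\mathcal J}\mathbb P(g_B\text{ heavy and the step has width}\ge\omega)\le C(\Gamma_I+|\mathcal J|\mu).$$
Take $\mathcal J=\{B:\varphi(B)>x\}$ and integrate over $x\in(0,1)$. This proves (11).

For (12), let $\lambda_u\ge0$ be the sum of the second moments of the scores of the inputs of node $u$, minus $\mathbb E|S_u|^2$. The score of a sample $\mathbf y_i$ is $Z_{\{i\}}$. Telescoping gives $\sum_u\lambda_u\le\operatorname{tr}G_{[M]}$. Since $S_v=\mathbb E[\sum_BS_{B\cap v}\mid w_v]$, it also gives
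$$\mathbb E\,\Gamma_I=\sum_{u\subseteq v,\ u\text{ contained in no }B}\lambda_u.$$
At level $j$, a given $u$ can appear for at most five intervals $I$, and only if $N_j>|u|/4$. Over the random offset, it crosses a boundary of the intervals $B$ with probability at most $\min(1,2^h|u|/N_j)$. These probabilities sum over the possible $j$ to $O(h)$. The numbers $\lambda_u$ do not depend on the offset, so (12) follows. ∎

## Appendix E: Proof of Lemma 4

Suppose the first stopped interval is not hot. Then it is overloaded through a node of some level $j$. Call it $I_{j+h}$. Its projection has positive rank, since otherwise (5) would fail or would already hold for its parent. Thus the numbers $n_l=\operatorname{rank}P_{I_{j+l}}$ form a sequence
$$d\ge n_1\ge\dots\ge n_h\ge1.$$
Fix $h$ and this sequence, for which there are at most $(h+1)^d$ choices. Put $n=n_1$ and $T=T_h$. Let $\Omega_j$ be the event just described. We show that, on average over channels and offset,
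$$\sum_j\mathbb P(\Omega_j)\le Ch^2/T.\tag{13}$$
Summing (13) over the sequences and over $h$ gives $C/T_0$, as required.

*Step 1: Few levels matter for a typical chain.* Call an interval of level $j+h$ *marked* if a node $v'$ of level $j$ ends in it and
$$\sum_ln_l>2b_{v'}+6(d+1)^2\log T.\tag{14}$$
Choose one such node for each marked interval. Marking does not depend on the noise, and $I_{j+h}$ is marked on $\Omega_j$.

If $I_{j+h}$ is marked, then $r(I_{j+h})<n$, because ranks of at least $n$ throughout would overload it. Since $r$ is monotone, a chain has at most $h$ values of $j$ with $r(I_j)\ge n>r(I_{j+h})$.

Put $r(I^-)=0$ when $I^-$ does not exist. The intervals $I$ for which exactly one of $I$ and $I^-$ has $r\ge n$ have total length at most $6M'$. Indeed, apart from the leftmost intervals, the member with $r<n$ touches an end of a maximal interval with $r<n$. These maximal intervals are disjoint, and the lengths at each end form a geometric series. Consequently,
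$$\sum_j\mathbb P\big(I_{j+h}\text{ marked and }\max(r(I_j),r(I_j^-))\ge n\big)\le h+6.\tag{15}$$

For $j\le k\le j+h$, let $\varphi(I_k)$ be the fraction of the level-$(j+h)$ subintervals of $I_k$ that are marked. This is a martingale in $k$. Call level $k$ *charged* if $r(I_j)\ge n$ and at least one of the following holds:
$$r(I_j^-)<n,\qquad r(I_k)<n,\qquad\max_{j\le l\le k}\varphi(I_l)>1/T.$$
This event belongs to $\mathcal G_k$ and increases with $k$. The preceding counts and Doob's inequality give
$$\sum_j\mathbb P(\text{level }j+h\text{ is charged})\le6+h+Th.\tag{16}$$

On $\Omega_j$, level $j+h$ is charged. Let $k_0$ be the first charged level. We fix $k_0-j$, which has $h+1$ possible values, and bound the corresponding part of (13) by $Ch/T$.

*Step 2: Heavy positions are rare.* Choose $k_0<k_1<\dots<k_\ell=j+h$, with $0\le\ell\le d$, so that the prescribed rank is constant on each range $(k_{i-1},k_i]$. For $i\ge1$ let $\zeta_i=q_{I_{k_i}}$. Define its heaviness by (10), given $\mathcal F_{I_{k_{i-1}}}$, using that constant rank and the lengths $N_{k_{i-1}}$ and $N_{k_i}$.

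On $\Omega_j$, level $k_{i-1}$ is charged, $I_{k_{i-1}}$ is not hot, and $I_{k_i}$ is good for the prescribed rank. By Lemma 6 and (16), the cases in which some $\zeta_i$ is heavy contribute at most $C(6+h+Th)/T^2\le Ch/T$.

If $k_0>j$, we use one more position. Let $B=I_{k_0-1}$. This level is not charged, so $r(I_j^-)\ge n$, $r(B)\ge n$ and $\varphi(B)\le1/T$. Put $\zeta_0=g_B$, where $g$ is defined for $I_j$ and $\mu=|B|$. Apply Lemma 7 on the event $r(I_j^-)\ge n$, keeping the weights $\varphi$ that meet its hypotheses and setting the others to zero. By (11), (12) and (15), the cases in which $B$ is bad contribute at most $Ch/T$.

*Step 3: The remaining cases need too many words.* Fix the marked interval $I_{j+h}$, its chosen node $v'$, and the last antenna $t$ of $v'$.

- If $k_0=j$, condition on $\mathcal F_{I_j}$ and restrict to the event $r(I_j)\ge n$.
- If $k_0>j$, condition on $\mathcal F_{I_j^-}$ and restrict to the event $r(I_j^-)\ge n$.

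By (15), it suffices to bound the conditional probability of the remaining cases by $C/T$.

For $i\ge1$, the probability that $I_{k_i}$ is not hot and $|q_t-\zeta_i|>T\sqrt{N_{k_i}}$ is at most $1/(\varepsilon T^2)$. Exclude these events. When $\zeta_0$ is present, we already have $|g_t-\zeta_0|\le T\sqrt{|B|}$.

The conditioning includes all noise before $v'$. Hence $w_{v'}$ determines $q_t$, and also $g_t$ when it is used. Each value of this word leaves at most $(2T+2)^d$ possible cubes for each $\zeta_i$. There are therefore at most
$$2^{b_{v'}}(2T+2)^{d(d+1)}$$
possible sequences of cubes.

Each $\zeta_i$ is measurable with respect to the σ-field used for the heaviness of the next position. The ranges of levels used for these positions cover $(j,j+h]$, except possibly for level $k_0$. By successive conditioning and (10), a given sequence of cubes occurs with no heavy position with probability at most
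$$T^{2(d+1)^2}\,2^{-(\sum_ln_l-d)/2}.$$
Multiplying the last two bounds and using (14) gives at most
$$C\,T^{d(d+1)+2(d+1)^2-3(d+1)^2}\le C/T.$$
This proves (13) and completes the proof of Lemma 4. ∎
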